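\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bj}{\boldsymbol j}
\newcommand{\cO}{\mathcal O}
\newcommand{\realization}{\mathcal R}
\newcommand{\SAT}{\#\mathrm{SAT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\title[A short proof for quadrature by model counting]
{A short proof for quadrature of rational ReLU networks via
\texorpdfstring{$\SAT$}{\#SAT}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Feischl, Gr\"a\ss le,
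and Zehetgruber: the dyadic tensor midpoint sum of a scalar-valued ReLU network
with rational parameters can be read off from the model count of one $3$-CNF
formula, of size polynomial in the network description and the grid level.
We retain all size and cost bounds of the theorem and lower the constant in its
error estimate from $1/4$ to the optimal value $1/8$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

The tensor midpoint rule with mesh size $2^{-m}$ on $[0,1]^d$ converges with
second order for smooth integrands, but it has $2^{md}$ nodes. Using it for a
ReLU network raises two questions: whether the order survives the kinks of the
integrand, and whether the sum can be expressed without listing the nodes.

Feischl, Gr\"a\ss le, and Zehetgruber~\cite[Theorem~2.2]{FGZ} answer both
questions for networks with rational parameters. They write the sum in terms of
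the number $\SAT(\alpha)$ of satisfying assignments of a $3$-CNF formula
$\alpha$, that is, a conjunction of clauses with at most three literals each.
Earlier, Friedman~\cite{Friedman} related integration to counting problems, and
Baluta et al.~\cite{Baluta} applied model counting to binarized networks.
Huster et al.~\cite{Huster} bound the variation of the slope of a ReLU network
along a line; see also Nakhleh and Nowak~\cite{NakhlehNowak}.

The proof in~\cite{FGZ}, the only one known to us, has two parts.
The analytic part follows~\cite{Huster} and examines the slopes of a neuron
around each component of its nonpositive set. It then expands the network into
hinge functions along lines, computes the quadrature error of a hinge, and
passes to the tensor product. The Boolean part builds signed adders, negators,
multipliers, and a comparator, and checks that no product or partial sum
overflows.

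In this work, we base each part on one elementary step. For the error estimate,
we compare the midpoint rule with its threefold refinement. The difference is a
sum of second differences, which a pointwise inequality for finite vectors
carries through the activations. Derivatives, breakpoints, and hinge expansions
do not occur, and the resulting constant is optimal. For the reduction, we treat
a whole neuron as one sum of bits with weights $2^k$ and shorten this sum by
repeating a single identity. This replaces all the arithmetic circuits and the
overflow analysis for intermediate results. It also replaces the comparator,
since the counting variable can be added to the bias of the output neuron.

From~\cite{FGZ} we keep the notation, the clearing of denominators with the
accompanying magnitude and parameter bounds, the idea of counting thresholds,
and the use of Tseitin's encoding~\cite{Tseitin}. The other tools are classical,
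and our contribution is their combination. The pointwise
inequality~\eqref{eq:kato} is a discrete form of Kato's inequality~\cite{Kato};
see~\cite{DodziukMathai,MaWang} for graphs and~\cite{BrezisPonce} for its use in
bounding the total mass of a Laplacian. Tripling is the usual way to nest
midpoint rules~\cite[Section~4.4]{NR}. The summation procedure is the column
compression of Dadda~\cite{Dadda}, with the gate count recalled in~\cite{GKL};
E\'en and S\"orensson~\cite{EenSorensson} use it to encode linear constraints.
We prove everything we need from these sources.
Section~\ref{sec:proof} contains the theorem and its proof, and
Section~\ref{sec:examples} shows that the error bound is attained.

\section{Midpoint quadrature via \texorpdfstring{$\SAT$}{\#SAT}}
\label{sec:proof}

We first estimate the quadrature error, then encode a single neuron, and finally
assemble the formula. Throughout, $\N=\{1,2,\ldots\}$, all constants hidden in
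$\cO$ are absolute, and $\sigma(s):=\max\{s,0\}$ acts on vectors entrywise.

Let $\Phi$ be a scalar-valued ReLU network with $d$ inputs and affine layers
$A_\ell(y)=\bW_\ell y+\bb_\ell$, $\ell=1,\ldots,L$. Its realization is
$\realization_\Phi:=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1$.
Taking absolute values of matrices entrywise, set
\[
    (c_1,\ldots,c_d):=|\bW_L|\cdots|\bW_1|,
    \qquad K_\Phi:=\prod_{\ell=1}^L\|\bW_\ell\|_\infty.
\]
The row-sum norm $\|\cdot\|_\infty$ is submultiplicative, so
$\sum_ac_a\leq K_\Phi$. The midpoint sum of level $m\in\N$ is
\[
    Q_m(\Phi):=2^{-md}\sum_{\bj\in\{0,\ldots,2^m-1\}^d}
        \realization_\Phi(\bx_{\bj}),
    \qquad \bx_{\bj}:=\bigl(2^{-m}(j_a+\tfrac12)\bigr)_{a=1}^d.
\]

\begin{lemma}\label{lem:error}
Every scalar-valued ReLU network $\Phi$ with real parameters satisfies, for all
$m\in\N$,
\begin{align}\label{eq:error}
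    \left|\int_{[0,1]^d}\realization_\Phi(x)\,dx-Q_m(\Phi)\right|
    \leq\frac{2^{-2m}}{8}\sum_{a=1}^dc_a\leq\frac{K_\Phi}{8}\,2^{-2m}.
\end{align}
\end{lemma}

\begin{proof}
For $g\in\R^N$ with $N\geq2$, put $g_0:=g_1$, $g_{N+1}:=g_N$, and
\[
    (\Delta g)_i:=g_{i-1}-2g_i+g_{i+1},
    \qquad V(g):=\frac12\sum_{i=1}^N|(\Delta g)_i|.
\]
The entries of $\Delta g$ sum to zero. Hence the positive ones sum to $V(g)$ and
the negative ones to $-V(g)$, and any selection of entries has a sum of modulus
at most $V(g)$. From $\sigma(g)\geq g$ and $\sigma(g)\geq0$ we get
\begin{align}\label{eq:kato}
    (\Delta\sigma(g))_i\geq
    \begin{cases}
        (\Delta g)_i,&g_i>0,\\
        0,&g_i\leq0.
    \end{cases}
\end{align}
Summing over the negative entries of $\Delta\sigma(g)$ gives
$V(\sigma(g))\leq V(g)$.

Fix all coordinates except $x_a$, and sample every input and every neuron at
$x_a=(i-\frac12)/N$, $i=1,\ldots,N$. The input $x_a$ has $V=1/N$, and the other
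inputs have $V=0$. Now $V$ is a seminorm which vanishes on constant vectors and
is not increased by $\sigma$. By induction, the values of $V$ in layer $\ell$
are bounded by the $a$th column of $|\bW_\ell|\cdots|\bW_1|/N$. In particular,
the samples $g$ of $\realization_\Phi$ satisfy $V(g)\leq c_a/N$.
If $N=3\nu$, the $\nu$-point midpoint rule uses the samples $g_{3j-1}$, and so
\begin{align}\label{eq:tripling}
    \left|\frac1{3\nu}\sum_{i=1}^{3\nu}g_i-\frac1\nu\sum_{j=1}^{\nu}g_{3j-1}\right|
    =\frac1{3\nu}\left|\sum_{j=1}^{\nu}(\Delta g)_{3j-1}\right|
    \leq\frac{V(g)}{3\nu}\leq\frac{c_a}{(3\nu)^2}.
\end{align}

Averaging over the other coordinates shows that any tensor midpoint sum changes
by at most $c_a/(3\nu)^2$ when its number of nodes in direction $a$ goes from
$\nu$ to $3\nu$. Start from $Q_m(\Phi)$ and keep tripling the directions
$1,\ldots,d$ cyclically. These Riemann sums converge to the integral of the
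continuous function $\realization_\Phi$, and their total change is at most
\[
    \sum_{a=1}^d\sum_{k=1}^\infty\frac{c_a}{(3^k2^m)^2}
    =\frac{2^{-2m}}8\sum_{a=1}^dc_a.\qedhere
\]
\end{proof}

For the reduction, a \emph{circuit} is a list of variables with values in
$\{0,1\}$. Each is either a free input or a \emph{gate} $z=f(x,y)$, where $x,y$
are earlier variables and $f\colon\{0,1\}^2\to\{0,1\}$ is arbitrary. In
particular, negations and constants are gates.

\begin{lemma}\label{lem:neuron}
Let $B\in\N$, and let $z_1,\ldots,z_T$ be variables of a circuit, repetitions
allowed. Suppose that
\[
    v=\kappa+\sum_{i=1}^T\varepsilon_i2^{k_i}z_i,
    \qquad \kappa\in\Z,\quad\varepsilon_i\in\{-1,1\},\quad k_i\in\N\cup\{0\},
\]
satisfies $-2^B\leq v<2^B$ for all inputs. Then $\cO(T+B)$ further gates compute
the truth value of $v\geq0$ and the $B$ binary digits of $\sigma(v)$. They can be
listed in time polynomial in $B$ and the encoding length of the expression
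for $v$.
\end{lemma}

\begin{proof}
Work modulo $2^{B+1}$. Remove the minus signs by $-z=(\lnot z)-1$ and expand the
constant part in binary. This writes $2^B+v$ as a sum of $T+B+1$ terms $2^kz$,
each $z$ a circuit variable. Now treat the exponents $k=0,\ldots,B$ in turn.
Make the number of terms with exponent $k$ odd, adding $2^k\cdot0$ if necessary,
and apply the full-adder identity
\[
    2^kx+2^ky+2^kz=2^k(x\oplus y\oplus z)+2^{k+1}\operatorname{maj}(x,y,z)
\]
until only one such term $2^ky_k$ is left. Here $\oplus$ is the exclusive or and
$\operatorname{maj}$ is the majority. Each application costs $\cO(1)$ gates and
shortens the sum by one term, so there are at most $T+2(B+1)$ applications.

Terms with exponent above $B$ vanish modulo $2^{B+1}$, and we arrive at
$2^B+v\equiv\sum_{k=0}^B2^ky_k$. Both sides lie in $[0,2^{B+1})$ and hence are
equal. Thus $y_B=1$ if and only if $v\geq0$, and the digits of $\sigma(v)$ are
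$y_k\wedge y_B$ for $k<B$. The procedure has $\cO(T+B)$ steps, each of
polynomial cost.
\end{proof}

Let layer $\ell$ have at most $w_\ell$ neurons. As in~\cite{FGZ}, let $P_\ell$ be
$w_\ell$ plus the number of nonzero entries of $\bW_\ell$, and set
$P_\Phi:=\sum_\ell P_\ell$. Let $r_\ell$ be the least positive integer that
bounds the number of nonzero entries in every row of $\bW_\ell$.
The next statement is~\cite[Theorem~2.2]{FGZ}, except that the error bound there
has $4$ in place of~$8$.

\begin{theorem}\label{thm:main}
Let $m,p\in\N$, and let $\Phi$ be a scalar-valued ReLU network of depth $L$.
Suppose that every weight and bias is a rational number whose reduced numerator
and denominator have modulus at most $2^p$. Denote by $q_\ell$ the least common
denominator of layer $\ell$, and by $p_\ell\in\N$ the least number such that
$2^{p_\ell}$ bounds $q_\ell$ and the moduli of all entries of $q_\ell\bW_\ell$
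and $q_\ell\bb_\ell$. Set
\[
    B:=m+3+\sum_{\ell=1}^L\bigl(p_\ell+\lceil\log_2(r_\ell+1)\rceil\bigr),
    \qquad S_{\Phi,m}:=dm+B\sum_{\ell=1}^LP_\ell p_\ell.
\]
A uniform algorithm turns $\Phi,m,p$ into a $3$-CNF formula $\alpha_m$ with
\begin{align}\label{eq:count}
    Q_m(\Phi)=\frac{\SAT(\alpha_m)-2^{md+B-1}}
        {2^{(d+1)m+1}\prod_{\ell=1}^Lq_\ell},
\end{align}
and this value obeys the error bound~\eqref{eq:error}. The number $n_m$ of
variables of $\alpha_m$ is $\cO(S_{\Phi,m})$, the number of clauses is at most
$4n_m$, and the encoding takes $\cO(S_{\Phi,m}\log_2(2+S_{\Phi,m}))$ bits.
Moreover,
\begin{align}\label{eq:size}
    S_{\Phi,m}=\cO\bigl(dm+P_\Phi^2p(m+P_\Phi p)\bigr).
\end{align}
If $B_{\rm in}$ is the bit length of the input $\Phi,m,p$, then
$\operatorname{poly}(B_{\rm in},S_{\Phi,m})$ bit operations suffice to build
$\alpha_m$ and, given $\SAT(\alpha_m)$, to evaluate~\eqref{eq:count}. The cost of
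the counting itself is excluded.
\end{theorem}

\begin{proof}
The error bound is Lemma~\ref{lem:error}. To obtain the formula, we scale the
network to integers, apply Lemma~\ref{lem:neuron} once per neuron, and write the
gates as clauses.

\emph{Scaling.}
Put $D_\ell:=2^{m+1}q_1\cdots q_\ell$. Evaluate the network at $\bx_{\bj}$, and
multiply the inputs by $D_0$ and the values in layer $\ell$ by $D_\ell$. The
inputs become $2j_a+1$. Since $\sigma$ commutes with positive factors, a neuron
of layer $\ell$ forms
\begin{align}\label{eq:integer}
    v=\beta D_{\ell-1}+\sum_{s=1}^{\rho}\omega_su_s
\end{align}
and, if it is hidden, passes on $\sigma(v)$. Here $\beta$ is its entry of
$q_\ell\bb_\ell$, the $\omega_s$ are the $\rho\leq r_\ell$ nonzero entries of its
row of $q_\ell\bW_\ell$, and the $u_s$ are nonnegative integers received from the
preceding layer. If $M$ bounds $D_{\ell-1}$ and all $u_s$, then
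$2^{p_\ell}(r_\ell+1)M$ bounds $D_\ell$ and $|v|$. Starting with $M=2^{m+1}$, we
see that all these integers have modulus at most $2^{B-2}$. This includes the
output $U_{\bj}:=D_L\realization_\Phi(\bx_{\bj})$.

\emph{The circuit.}
The free inputs are the $dm$ binary digits of $\bj$ and the $B$ binary digits of
an integer $t\in[0,2^B)$. The digits of $2j_a+1$ are free inputs or constants.
Suppose that the $B$ digits of each $u_s$ in~\eqref{eq:integer} are circuit
variables. Every $|\omega_s|\leq2^{p_\ell}$ is a sum of at most $p_\ell$ powers
of two, so multiplying out puts $v$ in the form of Lemma~\ref{lem:neuron} with
$T\leq\rho p_\ell B$. We may therefore apply that lemma to the hidden neurons,
layer by layer. At the output neuron we apply it to
\[
    v_*:=U_{\bj}+t-2^{B-1},
\]
which has $B$ more terms and satisfies $|v_*|\leq2^{B-2}+2^{B-1}<2^B$. This
yields a variable $z_*$ that equals one if and only if $v_*\geq0$. A neuron costs
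$\cO((\rho+1)p_\ell B)$ gates, and the numbers $\rho+1$ in layer $\ell$ sum to at
most $P_\ell$. So the circuit has $n_m=\cO(S_{\Phi,m})$ variables.

\emph{The formula and its count.}
For every gate $z=f(x,y)$, let $\alpha_m$ contain the four clauses
\[
    (x\neq\xi)\vee(y\neq\eta)\vee\bigl(z=f(\xi,\eta)\bigr),
    \qquad \xi,\eta\in\{0,1\},
\]
in which each bracket is a literal. Include also the clause $(z_*)$ and, so that
every variable occurs, the clause $(x\vee\lnot x)$ for each free input $x$. This
makes at most $4n_m$ clauses of $\cO(\log_2(2+n_m))$ bits each. Every pair
$(\bj,t)$ has exactly one extension that satisfies the gate clauses, and this
extension satisfies $\alpha_m$ if and only if $2^{B-1}-U_{\bj}\leq t<2^B$. As
$|U_{\bj}|\leq2^{B-2}$, there are $2^{B-1}+U_{\bj}$ such $t$. Therefore
\[
    \SAT(\alpha_m)=\sum_{\bj}\bigl(2^{B-1}+U_{\bj}\bigr)
    =2^{md+B-1}+2^{md}D_LQ_m(\Phi),
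\]
which is~\eqref{eq:count}.

\emph{Size and cost.}
Layer $\ell$ has at most $P_\ell$ nonzero parameters, and $q_\ell$ divides the
product of their denominators. Hence $q_\ell$ and the moduli of the scaled
parameters are bounded by products of at most $P_\ell$ factors, each at most
$2^p$. This gives $p_\ell\leq P_\ell p$. Together with
$\lceil\log_2(r_\ell+1)\rceil\leq r_\ell\leq P_\ell$, we obtain
$B\leq m+3+2P_\Phi p$ and $\sum_\ell P_\ell p_\ell\leq P_\Phi^2p$, and thus
\eqref{eq:size}. The Euclidean algorithm reduces the given fractions and finds
the $q_\ell$ in polynomial time. All coefficients in~\eqref{eq:integer} have
$\cO(B)$ bits, Lemma~\ref{lem:neuron} is called at most $P_\Phi$ times, and the
integers in~\eqref{eq:count} have $\cO(dm+B)$ bits. Both cost bounds follow.
\end{proof}

\begin{remark}[Dropping the offset]
Suppose that $\realization_\Phi\geq0$ on $[0,1]^d$. Then
Lemma~\ref{lem:neuron} also applies to $v_*:=U_{\bj}+t-2^B$, which is nonnegative
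for exactly $U_{\bj}$ values of $t$. This gives the variant of~\eqref{eq:count}
without the term $2^{md+B-1}$ noted in~\cite{FGZ}.
\end{remark}

The runtime estimate~\cite[Corollary~2.3]{FGZ} uses the reduction only through
the statement of Theorem~\ref{thm:main}. Under the counting bound assumed there,
its derivation therefore needs no change.

\section{Examples}\label{sec:examples}

The constant $1/8$ in~\eqref{eq:error} is optimal for every $d$ and $m$. Put
$h:=2^{-m}$, choose rational numbers $\gamma_a>0$, and consider
\[
    \realization_\Phi(x)=\sum_{a=1}^d\gamma_a\,\sigma(x_a-h/2),
    \qquad \bW_1=\mathrm{Id},\quad\bW_2=(\gamma_1,\ldots,\gamma_d).
\]
Here $c_a=\gamma_a$ and $K_\Phi=\sum_a\gamma_a$. On $[0,h]$, the function
$s\mapsto\sigma(s-h/2)$ has integral $h^2/8$ and midpoint value zero, and on all
other grid intervals it is affine. Both inequalities in~\eqref{eq:error} are thus
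equalities.

For a count that can be checked by hand, take $d=m=1$, $L=2$, and
$\realization_\Phi(x)=\sigma(4x-1)$. Then $q_1=q_2=r_1=r_2=p_2=1$, $p_1=2$, and
$B=9$. The scaled output is $U_j=8j$ for $j\in\{0,1\}$, and $\alpha_1$ expresses
$8j+t\geq256$ with $0\leq t<512$. It has $256+264=520$ satisfying assignments, so
\eqref{eq:count} returns $Q_1(\Phi)=(520-512)/8=1$. The integral is $9/8$, and
the error again equals the bound~\eqref{eq:error}.

\begin{thebibliography}{99}

\bibitem{Baluta}
T.~Baluta, S.~Shen, S.~Shinde, K.~S. Meel, and P.~Saxena.
\emph{Quantitative verification of neural networks and its security
applications}. 2019. arXiv:1906.10395.

\bibitem{BrezisPonce}
H.~Brezis and A.~C. Ponce.
Kato's inequality up to the boundary.
\emph{Commun. Contemp. Math.} 10 (2008), 1217--1241.

\bibitem{Dadda}
L.~Dadda.
Some schemes for parallel multipliers.
\emph{Alta Frequenza} 34 (1965), 349--356.

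\bibitem{DodziukMathai}
J.~Dodziuk and V.~Mathai.
\emph{Kato's inequality and asymptotic spectral properties for discrete magnetic
Laplacians}. 2003. arXiv:math/0312450.

\bibitem{EenSorensson}
N.~E\'en and N.~S\"orensson.
Translating pseudo-Boolean constraints into SAT.
\emph{J. Satisf. Boolean Model. Comput.} 2 (2006).

\bibitem{FGZ}
M.~Feischl, B.~Gr\"a\ss le, and F.~Zehetgruber.
\emph{Fast quadrature of neural networks via \#SAT}. 2026. arXiv:2611.40815.

\bibitem{Friedman}
H.~Friedman.
The computational complexity of maximization and integration.
\emph{Adv. Math.} 53 (1984), 80--98.

\bibitem{GKL}
M.~Goncharov, A.~S. Kulikov, and G.~Levtsov.
\emph{Smaller circuits for bit addition}. 2025. arXiv:2509.13966.

\bibitem{Huster}
T.~Huster, C.-Y.~J. Chiang, and R.~Chadha.
\emph{Limitations of the Lipschitz constant as a defense against adversarial
examples}. 2018. arXiv:1807.09705.

\bibitem{Kato}
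T.~Kato.
Schr\"odinger operators with singular potentials.
\emph{Israel J. Math.} 13 (1972), 135--148.

\bibitem{MaWang}
L.~Ma and X.~Wang.
\emph{Kato's inequality and Liouville theorems on locally finite graphs}. 2011.
arXiv:1104.2697.

\bibitem{NakhlehNowak}
J.~Nakhleh and R.~D. Nowak.
\emph{Deep neural variation spaces: a unifying perspective on depth and
complexity}. 2026. arXiv:2607.05546.

\bibitem{NR}
W.~H. Press, S.~A. Teukolsky, W.~T. Vetterling, and B.~P. Flannery.
\emph{Numerical Recipes: The Art of Scientific Computing}. Third edition.
Cambridge University Press, 2007.

\bibitem{Tseitin}
G.~S. Tseitin.
On the complexity of derivation in propositional calculus.
In: \emph{Automation of Reasoning 2}. Springer, 1983, 466--483.

\end{thebibliography}
\end{document}
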